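\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\KR}{K_{kc}^R(\mathbb{R}^d)}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[]{A short proof that Aumann expectations are Fr\'echet means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Aumann expectation averages a random set through its selections, while the Fr\'echet mean averages it by least squares. \citet{KOO25} showed that the two agree, with or without conditioning, for bounded random compact convex sets under the $L^2$-distance between support functions. This paper gives a short proof of their theorem from the definitions. One Hahn--Banach argument, in the manner of \citet{St65}, is applied to two subspaces. It replaces both the analysis of the Hilbert space embedding and the results on set-valued integration on which earlier proofs rest.
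\end{abstract}

\maketitle

\section{Introduction}

The expectation of \citet{Au65} is the standard notion of mean for a set-valued random variable (SVRV), and following \citet{BeMo08} it has become a basic tool for describing identified sets in econometrics. It consists of the means of all random vectors that lie in the set. Its conditional version is due to \citet{HiUm77}; see \citet{Mo05} for an account of both.

Metric statistics uses a different notion. The \citet{Fr48} mean of a random object minimizes the expected squared distance to that object, and makes no reference to the points of a set. \citet[Proposition 2.2]{KOO25} connected the two notions for uniformly bounded compact convex SVRVs. Under the $L^2$-distance between support functions, the Fr\'echet mean and the conditional Fr\'echet mean exist, are unique, equal their Aumann counterparts, and obey the law of iterated expectations.

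How much theory does this result need? The proof of \citet{KOO25} shows that the support functions form a closed convex set in a Hilbert space, takes a mean there, and identifies it by the formula $s(p,\E[F])=\E[s(p,F)]$ for the support function \citep{Ar74}. A shorter route is known from work on fuzzy random variables, where one quotes this formula and expands a square; see \citet{Ko97} and \citet{Na00}, and \citet{WuNa02} for conditional means. In both routes the substance lies in the quoted facts that the (conditional) Aumann expectation is a compact convex set and has the averaged support function. The usual proofs of these facts use measurable selection theorems, a compactness argument, and the theory of decomposable families of random vectors.

This paper proves the whole theorem, including these facts, by two observations. First, a linear functional that is defined on some subspace of random vectors $\xi$ and dominated by $\E[s(\xi,F)]$ is represented by a selection of $F$. This is the Hahn--Banach argument behind Theorem 1 of \citet{St65}, and its proof takes a few lines. Second, if the candidate mean is defined by countably many half-spaces, as in the dual constructions of \citet{FiMo25}, two choices of subspace give everything needed about it. A line gives its support function, and the simple random vectors give its selections. We then expand the square as in \citet{Ko97}. The intermediate statements are classical, and the contribution is the short route through them.

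Section \ref{sec:main} states the theorem and the two results leading to it, and Section \ref{sec:comp} compares the argument with earlier ones. The proofs are in Appendix \ref{app:A}, and Appendix \ref{app:B} records the elementary facts they use.

\section{Main result}\label{sec:main}

We recall the two notions of mean (Sections \ref{sub:A} and \ref{sub:F}), construct selections and the candidate mean (Section \ref{sub:S}), and then state the equivalence (Section \ref{sub:E}).

\subsection{Setup and Aumann expectation}\label{sub:A}

Let $(\Omega,\mathcal A,\mu)$ be any probability space and $\G\subset\mathcal A$ any sub-$\sigma$-field. Conditioning on a random vector $X$ means taking $\G=\sigma(X)$. A map $F$ from $\Omega$ to the nonempty closed subsets of $\R^d$ is a \emph{$\G$-measurable SVRV} if $\{F\cap K\ne\emptyset\}\in\G$ for every compact $K$, and simply an SVRV if $\G=\mathcal A$. Fix $R>0$, and write $\KR$ for the family of nonempty compact convex subsets of the ball $\{y:\|y\|\le R\}$.

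Let $\Sel_\G(F)$ be the set of integrable $\G$-measurable random vectors $f$ with $f\in F$ almost surely (a.s.), and put $\Sel(F)=\Sel_{\mathcal A}(F)$. The Aumann expectation of an SVRV $F:\Omega\to\KR$ is
\begin{equation}\label{eq:aumann}
\E[F]=\{\E[f]:f\in\Sel(F)\},
\end{equation}
with no closure taken. The conditional Aumann expectation $\E[F|\G]$ is by definition the a.s.\ unique $\G$-measurable SVRV $M$ such that
\begin{equation}\label{eq:caumann}
\Sel_\G(M)=\operatorname{cl}\{\E[f|\G]:f\in\Sel(F)\},
\end{equation}
where the closure is in $L^1(\Omega,\G;\R^d)$ \citep[Chapter 2, Theorem 1.46]{Mo05}. We do not use the existence of such a set, since we construct it.

\subsection{Support function and Fr\'echet mean}\label{sub:F}

For $A,A'\in\KR$ and $p\in\R^d$, put
\[
s(p,A)=\max_{a\in A}\langle p,a\rangle,\qquad
d_{kc}^2(A,A')=\int_{\Sph}\{s(p,A)-s(p,A')\}^2\,dp,
\]
where $dp$ is surface measure on the unit sphere (counting measure if $d=1$). Throughout, $D$ is a fixed countable dense subset of $\Sph$. The Fr\'echet mean $\E_\oplus[F]$ and the conditional Fr\'echet mean $\E_\oplus[F|\G]$ are the minimizers over $\nu\in\KR$ of
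\[
\mathcal Q(\nu)=\E[d_{kc}^2(\nu,F)]\quad\text{and}\quad
\mathcal Q(\nu|\G)=\E[d_{kc}^2(\nu,F)|\G],
\]
respectively. As usual, $\mathcal Q(\cdot|\G)$ means a version that is continuous in $\nu$, for instance one computed from a conditional distribution of $F$. Since $L^2(\Sph)$ is separable, so is $(\KR,d_{kc})$. Any two such versions therefore agree for all $\nu$ outside one null set.

\subsection{Selections from linear functionals}\label{sub:S}

Let $L^2$ be the Hilbert space of square-integrable random vectors in $\R^d$. Every selection we need comes from the following lemma.

\begin{lemma}\label{lem:sel}
Let $F:\Omega\to\KR$ be an SVRV, $V$ a linear subspace of $L^2$, and $\ell:V\to\R$ a linear map with $\ell(\xi)\le\E[s(\xi,F)]$ for all $\xi\in V$. Then some $f\in\Sel(F)$ satisfies $\ell(\xi)=\E[\langle\xi,f\rangle]$ for all $\xi\in V$.
\end{lemma}

To define the candidate mean, choose for each $p\in D$ any $\G$-measurable version $h_p$ of $\E[s(p,F)|\G]$ with values in $[-R,R]$, and set
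\begin{equation}\label{eq:M}
M=\{y\in\R^d:\langle p,y\rangle\le h_p\text{ for all }p\in D\}.
\end{equation}

\begin{proposition}\label{prp:M}
Let $F:\Omega\to\KR$ be an SVRV. After a change on a null set, $M$ is a $\G$-measurable SVRV with values in $\KR$, and
\begin{itemize}
\item[(i)] $s(p,M)=\E[s(p,F)|\G]$ a.s.\ for each $p\in\R^d$;
\item[(ii)] $\Sel_\G(M)=\{\E[f|\G]:f\in\Sel(F)\}$.
\end{itemize}
Consequently $M=\E[F|\G]$, and $M=\E[F]$ when $\G=\{\emptyset,\Omega\}$.
\end{proposition}

Part (i) comes from Lemma \ref{lem:sel} with $V$ a line of constant vectors. Part (ii) comes from the same lemma with $V$ the space of $\G$-measurable simple random vectors.

\subsection{Equivalence of the two means}\label{sub:E}

With $\G=\sigma(X)$, the next statement is Proposition 2.2 of \citet{KOO25}.

\begin{proposition}\label{prp:main}
Let $F:\Omega\to\KR$ be an SVRV. Then
\begin{itemize}
\item[(i)] $\E_\oplus[F]$ exists and is unique, and $\E_\oplus[F|\G]$ exists and is a.s.\ unique;
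\item[(ii)] $\E_\oplus[F]=\E[F]$;
\item[(iii)] $\E_\oplus[F|\G]=\E[F|\G]$ a.s., and $\E_\oplus[\E_\oplus[F|\G]]=\E_\oplus[F]$.
\end{itemize}
\end{proposition}

\begin{remark}
\citet{KOO25} work on a complete nonatomic probability space. Neither property is used here, so sample means are a special case of population means.
\end{remark}

In particular, we recover their Corollary 2.1 and the weighted form of it that they use for synthetic controls.

\begin{corollary}\label{cor:sample}
Let $A_1,\dots,A_n\in\KR$, and let $w_1,\dots,w_n\ge0$ sum to one. The unique minimizer of $\sum_iw_id_{kc}^2(\nu,A_i)$ over $\nu\in\KR$ is the Minkowski combination $\{\sum_iw_ia_i:a_i\in A_i\}$.
\end{corollary}

\section{Comparison with earlier proofs}\label{sec:comp}

\subsection{The embedding argument}

To obtain a Fr\'echet mean, \citet{KOO25} prove that the image of $\KR$ is closed in $L^2(\Sph)$, using the Arzel\`a--Ascoli theorem and the characterization of support functions (their Lemma 2.1). They then show that Hilbert space means stay in closed convex sets (their Lemma B.1), and apply this to the distribution and the conditional distribution of $F$ (their Proposition 2.1). None of these steps occurs here, because \eqref{eq:M} exhibits the minimizer. We never have to check that the $h_p$ fit together into a sublinear function of $p$. Our two tools, the Hahn--Banach and Riesz theorems, already appear in their proof.

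\subsection{The input from random set theory}

The embedding argument and the direct expansion of the square both take the content of Proposition \ref{prp:M} from the literature. If that proposition is granted, the direct argument is the same as Appendix \ref{app:main}. The saving over it lies in the proof of Proposition \ref{prp:M}, where one lemma replaces three separate tools of the standard development \citep{HiUm77,Mo05}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Required fact & Usual tool & Subspace in Lemma \ref{lem:sel}\\
\hline
Selections exist and attain $s(p,F)$ & measurable selection theorem & a line\\
$\E[F]$ is closed & weak compactness of $\Sel(F)$ & constant vectors\\
Some SVRV satisfies \eqref{eq:caumann} & theory of decomposable sets & simple $\G$-measurable vectors\\
\hline
\end{tabular}
\end{center}

\noindent
The second row is the case $\G=\{\emptyset,\Omega\}$ of the third, so it needs no separate argument.

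\appendix

\section{Proofs}\label{app:A}

\subsection{Proof of Lemma \ref{lem:sel}}

By Lemma \ref{lem:supp}, $N(\xi)=\E[s(\xi,F)]$ is a well-defined sublinear functional on $L^2$ with $|N(\xi)|\le R\|\xi\|_{L^2}$. By the Hahn--Banach theorem, $\ell$ extends to a linear functional on $L^2$ with $\ell\le N$. Applying this inequality to $\pm\xi$ shows that $\ell$ is bounded, so $\ell(\xi)=\E[\langle\xi,f\rangle]$ for some $f\in L^2$ by the Riesz theorem. Taking $\xi=p\ind_B$ gives
\[
\E[\ind_B\langle p,f\rangle]\le\E[\ind_B\,s(p,F)]\qquad\text{for all }p\in D,\ B\in\mathcal A.
\]
Hence, almost surely, $\langle p,f\rangle\le s(p,F)$ for all $p\in D$. By \eqref{eq:half}, $f\in F$ a.s. \qed

\subsection{Proof of Proposition \ref{prp:M}}

\mbox{}

\noindent\textbf{(Step 1: measurability.)}
We have $M=\{y:\varphi(y)\le0\}$, where $\varphi(y)=\sup_{p\in D}\{\langle p,y\rangle-h_p\}$ is convex and $1$-Lipschitz in $y$, $\G$-measurable in $\omega$, and at least $\|y\|-R$. So $M$ is a compact convex subset of the ball of radius $R$, possibly empty. It meets a compact set $K$ exactly when $\inf_K\varphi\le0$. This event is in $\G$, because the infimum can be taken over a countable dense subset of $K$.

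\smallskip
\noindent\textbf{(Step 2: support function.)}
Conditioning the inequalities $\langle p,f\rangle\le s(p,F)$, $p\in D$, shows that
\begin{equation}\label{eq:easy}
\E[f|\G]\in M\quad\text{a.s., for every }f\in\Sel(F).
\end{equation}
Fix $p\in D$. Since $t\,s(p,F)\le s(tp,F)$ for all real $t$, Lemma \ref{lem:sel} applies to $V=\{tp:t\in\R\}$ and $\ell(tp)=t\,\E[s(p,F)]$. It gives $f\in\Sel(F)$ for which the nonnegative variable $s(p,F)-\langle p,f\rangle$ has mean zero, and so vanishes a.s. Thus $\langle p,\E[f|\G]\rangle=h_p$ a.s. By \eqref{eq:M} and \eqref{eq:easy}, almost surely $M$ is nonempty and $s(p,M)=h_p$.

Reset $M=\{0\}$ on the null event $\{M=\emptyset\}$, which is in $\G$ by Step 1. Then $M$ is a $\G$-measurable SVRV with values in $\KR$, and (i) holds for $p\in D$. It extends to every $p\in\R^d$ because the support functions are $R$-Lipschitz and positively homogeneous.

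\smallskip
\noindent\textbf{(Step 3: selections.)}
One inclusion in (ii) is \eqref{eq:easy}. For the other, let $g\in\Sel_\G(M)$. Let $V$ consist of the random vectors $\xi=\sum_ip_i\ind_{B_i}$, where $p_i\in\R^d$ and the $B_i\in\G$ form a finite partition of $\Omega$. By (i),
\[
\ell(\xi):=\E[\langle\xi,g\rangle]\le\sum_i\E[\ind_{B_i}s(p_i,M)]=\sum_i\E[\ind_{B_i}s(p_i,F)]=\E[s(\xi,F)].
\]
Lemma \ref{lem:sel} gives $f\in\Sel(F)$ with $\E[\ind_Bf]=\E[\ind_Bg]$ for all $B\in\G$, that is, $g=\E[f|\G]$. This proves (ii).

The set $\Sel_\G(M)$ is closed in $L^1$, since $M$ has closed values and an $L^1$-convergent sequence has an a.s.\ convergent subsequence. So (ii) implies \eqref{eq:caumann}. If $\G=\{\emptyset,\Omega\}$, then $M$ is deterministic, its $\G$-measurable selections are its points, and (ii) says that $M$ is the set \eqref{eq:aumann}. \qed

\subsection{Proof of Proposition \ref{prp:main}}\label{app:main}

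Let $M=\E[F|\G]$ be as in Proposition \ref{prp:M}, and fix $\nu\in\KR$. For $p\in\Sph$, put $u_p=s(p,\nu)-s(p,M)$ and $v_p=s(p,M)-s(p,F)$. Both are bounded, $u_p$ is $\G$-measurable, and $\E[v_p|\G]=0$. Hence
\[
\E[\ind_B(u_p+v_p)^2]=\E[\ind_Bu_p^2]+\E[\ind_Bv_p^2]\qquad\text{for all }B\in\G.
\]
Integrating over $p$, by Lemma \ref{lem:supp} (ii) and Tonelli's theorem, we obtain
\begin{equation}\label{eq:pyth}
\mathcal Q(\nu|\G)=d_{kc}^2(\nu,M)+\E[d_{kc}^2(M,F)|\G]\quad\text{a.s.}
\end{equation}
The last term does not involve $\nu$. So the right side is a version of $\mathcal Q(\cdot|\G)$ that is continuous in $\nu$, and at every $\omega$ its only minimizer is $M(\omega)$. Thus $\E_\oplus[F|\G]$ exists, is a.s.\ unique, and equals $\E[F|\G]$. The case $\G=\{\emptyset,\Omega\}$ gives (ii) and the rest of (i).

Finally, taking expectations in \eqref{eq:pyth} shows that $\E[d_{kc}^2(\nu,F)]$ and $\E[d_{kc}^2(\nu,M)]$ differ by a constant. They have the same minimizer, so $\E_\oplus[M]=\E_\oplus[F]$, which completes (iii). \qed

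\subsection{Proof of Corollary \ref{cor:sample}}

Apply Proposition \ref{prp:main} to $F(i)=A_i$ on $\Omega=\{1,\dots,n\}$ with $\mu(\{i\})=w_i$. \qed

\section{Auxiliary results}\label{app:B}

A real function on a vector space is \emph{sublinear} if it is subadditive and positively homogeneous. Besides basic measure theory, we use two textbook theorems \citep[Chapters I and III]{Co90}. The \emph{Hahn--Banach theorem} says that if $N$ is sublinear on a real vector space, a linear functional dominated by $N$ on a subspace has a linear extension dominated by $N$ on the whole space. The \emph{Riesz theorem} says that a bounded linear functional on a Hilbert space is the inner product with a fixed element. We also use the following standard properties of support functions.

\begin{lemma}\label{lem:supp}
\mbox{}
\begin{itemize}
\item[(i)] For $A\in\KR$, the function $s(\cdot,A)$ is sublinear and $R$-Lipschitz, and
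\begin{equation}\label{eq:half}
A=\{y\in\R^d:\langle p,y\rangle\le s(p,A)\text{ for all }p\in D\}.
\end{equation}
In particular, $d_{kc}(A,A')=0$ implies $A=A'$ for $A,A'\in\KR$.
\item[(ii)] If $F:\Omega\to\KR$ is a $\G$-measurable SVRV, then $(p,\omega)\mapsto s(p,F(\omega))$ is $\mathcal B(\R^d)\otimes\G$-measurable.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $s(\cdot,A)$ is a maximum of $R$-Lipschitz linear functions. If $y\notin A$, let $a$ be a nearest point of $A$ and $q=(y-a)/\|y-a\|$. Convexity gives $s(q,A)=\langle q,a\rangle<\langle q,y\rangle$, so $s(p,A)<\langle p,y\rangle$ for $p\in D$ close to $q$. This proves \eqref{eq:half}. The last claim follows because continuous functions that agree almost everywhere on $\Sph$ are equal there.

(ii) For fixed $p$ and $t$, the event $\{s(p,F)\ge t\}$ occurs exactly when $F$ meets the compact set $\{y:\|y\|\le R,\ \langle p,y\rangle\ge t\}$. So $s(p,F)$ is $\G$-measurable, and continuity in $p$ gives joint measurability.
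\end{proof}

\end{document}
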